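# Saturating Links and the Minimax Risk of Isotonic Hawkes Processes near Criticality

Claude

*Autonomous unpublished manuscript*

## Abstract

An Isotonic-Hawkes process passes its self-excitation through an unknown monotone link. Wang, Xie, Du and Song (2016) stated a mean squared error bound of order $n^{-1/3}$ for learning the link from $n$ events, with no stability condition. We determine the best possible error, up to logarithmic factors, for a univariate process with a bounded baseline and any known, decreasing, integrable Lipschitz kernel. When the branching ratio is bounded by $\rho\in[1/2,1]$, the minimax error is $L^{3/2}n^{-2/3}$, where the intensity scale $L$ is an explicit function of the kernel, $\rho$ and $n$. For kernels with a finite mean, uniform learning breaks down at $1-\rho=n^{-4/9}$, and at $\rho=1$ the error grows like $n^{1/12}$. For kernels decaying like $t^{-1-\beta}$, the critical model is learnable if $\beta<4/5$ and is not if $\beta>4/5$. For fixed $\rho>1$ the error is $n^{4/3}$. Near criticality the hardest links are those that saturate. One linear program, which does not know $\rho$, attains all these rates.

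## 1. Introduction

Hawkes processes (Hawkes, 1971) describe events that trigger further events. In the linear model, the influence of the past accumulates without limit. Wang et al. (2016) observed that real activity often levels off, as when a listener tires of an album. They proposed the Isotonic-Hawkes process, with intensity $g^*(w^*\cdot x_t)$ for an unknown monotone $g^*$. Their Theorem 6 assumes that $g^*$ is 1-Lipschitz and $\|w^*\|\le W$. It states that some iterate of their algorithm has mean squared error $O((W^2\log(Wn/\delta)/n)^{1/3})$ with probability $1-\delta$, and they suggest that this rate may be sharp.

In regression, $W$ only sets a scale. Here it also bounds the branching ratio $\rho$, so it governs the dynamics that generate the design points. Suppose the intensity reaches a level $L$. The noise per event and the range of the link are then both of order $L$, and isotonic regression suggests an error of $L^2n^{-2/3}$.

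For $\rho\le1$ the dynamics change this answer. Consider a link that is linear up to level $L$ and then saturates. The process presses against the plateau, overshoots the bend by about $\sqrt L$, and places about $n/\sqrt L$ events in this thin layer. Learning the link inside the layer costs
$$L^{-1/2}\left(\frac{L^2\sqrt L}{n/\sqrt L}\right)^{2/3}=L^{3/2}n^{-2/3}.$$

We prove that this heuristic identifies the worst case. Our results concern one self-exciting sequence with a bounded baseline and a known, decreasing, Lipschitz kernel. All rates are up to logarithmic factors.

- We prove the lower bound $L^{3/2}n^{-2/3}$ uniformly over $\rho\in[1/2,1]$, and the lower bound $n^{4/3}$ for fixed $\rho>1$. Both apply even to the best of $n$ iterates of an algorithm.
- We match these bounds with a linear program. The analysis needs no stationarity, mixing or Markov property.
- We locate the limits of the $n^{-1/3}$ guarantee. It improves to $n^{-2/3}$ for fixed $W<1$. For the exponential kernel and $W=1$, no method is even uniformly consistent.

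**Related work.** The algorithm of Wang et al. (2016) builds on the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011). The exponent $2/3$ is classical in isotonic regression (Zhang, 2002), so our contribution is the dependence on the dynamics. The closest minimax result we know is by Hodara et al. (2016), who obtain the classical pointwise rates for the spiking rate function of a uniformly ergodic neuron system on a compact state space. Sulem et al. (2021) study Bayesian estimation of the kernels of stationary nonlinear Hawkes processes. For bounded Lipschitz autoregressions with contraction constant $\rho$, Ziemann et al. (2022) bound the absolute error by $(1-\rho)^{-2/3}n^{-1/3}$. Ziemann & Tu (2022) give conditions under which mixing affects only higher-order terms. In our model, the distance to instability necessarily enters the leading term.

Nearly unstable and critical *linear* Hawkes processes have a developed limit theory (Jaisson & Rosenbaum, 2015; Horst & Xu, 2024). For them, Herrera-Marín (2026) shows that the information about the relative distance to criticality is governed by $n(1-\rho)^2$, which gives a threshold at $1-\rho=n^{-1/2}$. With an unknown link and a finite-mean kernel, we find that intensity estimation fails polynomially earlier. We know of no previous minimax rate for the link at or near criticality.

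## 2. Preliminaries

**Kernel and excitation.** The kernel $\kappa:[0,\infty)\to[0,\infty)$ is nonincreasing, integrable and $B$-Lipschitz. We choose units so that $\kappa(0)=\int_0^\infty\kappa=1$. Then $t\kappa(t)\le1$ and $\int|\kappa'|=1$, where we set $\kappa'=0$ at points of non-differentiability. Write $\bar\kappa(t)=\int_t^\infty\kappa$.

A counting process $N$ starts empty at $t_0=0$ and is observed until its $n$-th event $t_n$. Its excitation is
$$X_t=\sum_{t_i<t}\kappa(t-t_i).$$
The excitation jumps by one just after each event and is nonincreasing between events. We call $z_i=X_{t_i}\le n-1$ the *level* of event $i$. The intensity is $\lambda_t=g(X_t)$, and $dM=dN-\lambda\,dt$. All our links satisfy $0<g(0)\le g(x)\le1+\rho x$.

**Conventions.** We write $\ell=\log n$. Positive constants $c,C$ depend only on $\kappa$, and also on $\rho$ when $\rho>1$. We assume $n\ge n_0$, where $n_0$ has the same dependence. "With high probability" means with probability at least $1-n^{-6}$. Time integrals without limits are over $[0,t_n]$.

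**Concentration.** We use a Bernstein inequality of a standard type (cf. Hansen et al., 2015). All lemmas are proved in the appendices.

**Lemma 1.** *(i) Let $H$ be predictable with $|H|\le\bar H$, a constant. With probability at least $1-n^{-20}$, for all $t\le t_n$,*
$$\Big|\int_0^tH\,dM\Big|\le84\big(\sqrt{\ell V_t}+\bar H\ell\big),\qquad V_t=\min\Big\{\int_0^tH^2\lambda\,dv,\ \int_0^tH^2dN\Big\}.$$

*(ii) Fix a bounded Borel function $\varphi$ and an index $0\le i<n$, and let $s=t_i$. Call $t\in(s,\min\{s+2n,t_n\}]$ exceptional if*
$$\Big|\int_{(s,t)}\varphi(t-v)\,dM_v\Big|>84\Big(\Big[\ell\int_s^t\varphi(t-v)^2\lambda_v\,dv\Big]^{1/2}+\|\varphi\|_\infty\ell\Big).$$
*With probability at least $1-n^{-8}$, the exceptional times have Lebesgue measure at most $n^{-9}$ and include no event.*

If $H\ge0$, part (i) shows that each of $\int H\,dN$ and $\int H\lambda\,dt$ is at most twice the other plus $C\bar H\ell$. Taking $H=1$ in (i) gives $\int\lambda\,dt=n+O(\sqrt{n\ell})$.

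## 3. Learning the Link near Criticality

We define the model class and its intensity scale. We then present the estimator and the instances that show it is optimal.

### 3.1. Model Formulation

**Definition 2.** *For $\rho\ge1/2$ and $\Gamma\in[2,\infty]$, let $\mathcal G(\rho,\Gamma)$ be the set of nondecreasing $\rho$-Lipschitz functions $g$ on $[0,\infty)$ with $0<g(0)\le1$ and $g\le\Gamma$.*

In the notation of Wang et al. (2016), $g(x)=g^*(\lambda_0+\alpha x)$ with $w^*=(\lambda_0,\alpha)$ and $\alpha\ge0$. Their error depends only on this composite function, which is $W$-Lipschitz. Conversely, every $g\in\mathcal G(W,\Gamma)$ arises from $w^*=(0,W)$ and a 1-Lipschitz $g^*$. So $\rho$ plays the role of $W$. The cap $\Gamma$ is optional, and $\Gamma=\infty$ is the main case.

For $\rho\le1$, set
$$Q(t)=1-\rho\int_0^t\kappa,\qquad U(h)=\frac h{\int_0^hQ}.$$
The function $Q$ is nonincreasing, and $\max\{\bar\kappa(t),1-\rho,1-t\}\le Q(t)\le1$. Hence $U$ is continuous and nondecreasing, with
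$$1\le U(h)\le2\max\{h,1\},\qquad(1-\rho)U(h)\le1.\tag{1}$$
The *intensity scale* $L$ is the unique solution of
$$L=U(n/L).\tag{2}$$
Informally, the linear process reaches intensity $U(h)$ at time $h$, and so reaches $L$ by its $n$-th event. By (1), $1\le L\le\sqrt{2n}$ and $(1-\rho)L\le1$. We put $K=\min\{L,\Gamma\}$.

### 3.2. Moment Matching by Level

Wang et al. match counts to compensators over intervals of time. We match them over intervals of excitation. For a set $I$, let
$$\nu(I)=\#\{i\le n:z_i\in I\},\qquad\mu(I)=\int\mathbf 1\{X_t\in I\}\,dt.$$
The compensator of $\nu(I)$ is $\int_Ig\,d\mu$. Divide $[0,n)$ into cells $[j/n,(j+1)/n)$, and call a union of consecutive cells a *grid interval*. Since $X$ is monotone between events, $\mu$ can be evaluated by root finding, as in Wang et al. We select the least steep link that fits all the counts, following the multiresolution principle of Davies & Kovac (2001).

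**Algorithm 1.** Let $\hat g$ take the value $y_j$ on cell $j$. Minimize $r\in[0,n]$ over $(r,y)$ subject to
$$0\le y_0\le1,\qquad0\le y_{j+1}-y_j\le r/n,$$
$$\Big|\nu(I)-\int_I\hat g\,d\mu\Big|\le84\big(\sqrt{\ell\nu(I)}+\ell\big)+\frac rn\mu(I)\quad\text{for every grid interval }I.$$
Return $\hat g=0$ if the constraints are infeasible.

This linear program has polynomial size and uses neither $\rho$ nor $\Gamma$.

### 3.3. Hard Instances

Take a base link $g_0\in\mathcal G(\rho,\Gamma)$ and a window $(a,a+b]$ on which its slope lies in $[\eta,\rho-\eta]$. Cut the window into $J$ equal bins $I_j$, and define
$$g_\theta=g_0+\sum_{j=1}^J\theta_j\phi_j,\qquad\phi_j(x)=\eta\operatorname{dist}(x,\mathbb R\setminus I_j),\qquad\theta\in\{\pm1\}^J.$$
Each $g_\theta$ belongs to $\mathcal G(\rho,\Gamma)$. We use three families.

- **Saturating** ($\rho\le1$, $K\ge\ell^9$). Let $a=K/\ell$, $b=\ell\sqrt a$ and $\eta=\rho/4$. The base link is $1+\rho x$ on $[0,a]$, has slope $\eta$ on the window, and is constant afterwards.
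- **Flat** ($\rho\le1$). Let $a=0$, $\eta=1/(2b)$ and $g_0(x)=1+\eta\min\{x,b\}$, where $b$ is a large constant.
- **Supercritical** ($\rho>1$, $\Gamma=\infty$). Let $\eta=\min\{1,(\rho-1)/3\}$ and $g_0(x)=1+(1+2\eta)x$. Take $a=b$ equal to a small constant times $n$.

The two constants are specified in Appendix E.

## 4. Theoretical Guarantees

We use the error of Wang et al. (2016) and its minimax value:
$$\varepsilon(\hat g,g)=\frac1n\sum_{i=1}^n\big(\hat g(z_i)-g(z_i)\big)^2,\qquad\mathcal R_n=\inf_{\hat g}\sup_{g\in\mathcal G(\rho,\Gamma)}\mathbb E_g\,\varepsilon(\hat g,g).$$

**Notations.** The *deficit* of a link is $\Delta(x)=1+\rho x-g(x)$. It is nonnegative, nondecreasing and $\rho$-Lipschitz. For a family in Section 3.3, put $A=g_0(a)$ and $\xi=\eta b/A$. A sample is *$(m,P)$-spread* if:

- the window contains at most $m$ levels; and
- at least $m/P$ of them can be marked so that every subinterval $I$ of the window with $|I|\ge b/\sqrt m$ contains at most $Pm|I|/b$ marked levels.

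The first step shows that the process can only visit levels where the deficit is small.

**Lemma 3.** *Let $\rho\in[1/2,1]$ and $g\in\mathcal G(\rho,\Gamma)$. With high probability,*
$$\max_iz_i\le C\ell K,\qquad\max_i\Delta(z_i)\le C\ell\sqrt K,\qquad\sum_i\Delta(z_i)\le C\ell^2n.$$

The link may range over an interval of length $K$, yet its deficit is only polylogarithmic on average. The next lemma bounds the bias of Algorithm 1 by the variation of the deficit.

**Lemma 4.** *Let $g\in\mathcal G(\rho,\Gamma)$ and $\sigma=1+\rho(1+\max_iz_i)$. With high probability, the following holds for every partition of the sorted levels into consecutive blocks. If there are $k$ blocks, block $j$ has $n_j$ points, and $\Delta$ varies by at most $\omega_j$ on it, then Algorithm 1 satisfies*
$$n\,\varepsilon(\hat g,g)\le C\Big(\sum_jn_j\omega_j^2+k\sigma^2\ell^2\Big).$$

For the lower bound we adapt Assouad's method (see Tsybakov, 2009) to a loss and a design that are both random.

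**Lemma 5.** *Suppose $\xi\le1$, $m\le n$, $m\xi^2\ge n^{1/5}$ and $1\le P\le\ell^6$. Suppose that for every $J$ and $\theta$, the sample from $g_\theta$ is $(m,P)$-spread with probability at least $2/3$. Then for any procedure returning at most $n$ estimates, there is a $g_\theta$ under which, with probability at least $1/2$, every returned estimate has*
$$\varepsilon(\hat g,g_\theta)\ge\frac{c}{P^7\ell}\cdot\frac{A^2(m\xi^2)^{1/3}}n.$$

**Lemma 6.** *For every $J$ and $\theta$, the sample from $g_\theta$ is $(m,P)$-spread with probability at least $2/3$. Here $(m,P)=(\ell^5n/b,\ell^6)$ for the saturating family, and $(m,P)=(n,C)$ for the other two.*

These lemmas combine into our main result. We have not optimized the powers of $\ell$.

**Theorem 7.** *Let $\kappa$ be a known kernel as in Section 2, and let $n\ge n_0$.*

*(a) Uniformly over $\rho\in[1/2,1]$ and $\Gamma\in[2,\infty]$, with $K=\min\{L,\Gamma\}$,*
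$$\ell^{-43}K^{3/2}n^{-2/3}\le\mathcal R_n\le C\ell^5K^{3/2}n^{-2/3}.$$

*(b) For fixed $\rho>1$ and $\Gamma=\infty$,*
$$c\,\ell^{-1}n^{4/3}\le\mathcal R_n\le C\ell^2n^{4/3}.$$

*Algorithm 1 attains both upper bounds. Moreover, for any procedure returning at most $n$ estimates, there is a link in the class under which, with probability at least $1/2$, all of them have error at least the stated lower bound.*

**Proof.** *Upper bounds.* The error of Algorithm 1 is always at most $Cn^4$, so the failure events of Lemmas 3 and 4 contribute $O(n^{-2})$ to the risk.

For (a), group the levels by deficit. Class $v=1$ has $\Delta\le1$, and class $v=2,4,8,\dots$ has $v/2<\Delta\le v$. By Lemma 3, only $O(\ell)$ classes occur, all have $v\le C\ell\sqrt K$, and class $v$ has at most $C\ell^2n/v$ points. Split each class into at most $J=\lceil n^{1/3}K^{-1/2}\rceil$ blocks on which $\Delta$ varies by at most $v/J$. Since $K\le\sqrt{2n}$, we have $J\le2n^{1/3}K^{-1/2}$. Lemma 4 with $\sigma\le C\ell K$ gives
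$$n\varepsilon\le C\big(\ell^3n\sqrt K/J^2+\ell^5JK^2\big)\le C\ell^5n^{1/3}K^{3/2}.$$

For (b), we have $0\le\Delta(z_i)\le\sigma\le1+\rho n$. Apply Lemma 4 with at most $\lceil n^{1/3}\rceil$ blocks on which $\Delta$ varies by at most $\sigma n^{-1/3}$.

*Lower bounds.* Apply Lemmas 5 and 6. If $\rho\le1$ and $K\ge\ell^9$, the saturating family has
$$A\asymp a,\qquad\xi\asymp\ell/\sqrt a\le\ell^{-3},\qquad m\le n,\qquad m\xi^2\asymp\ell^6na^{-3/2}\ge cn^{1/4}.$$
It yields the bound $c\ell^{-41}a^{3/2}n^{-2/3}\ge2\ell^{-43}K^{3/2}n^{-2/3}$.

If $\rho\le1$ and $K<\ell^9$, the flat family has $A=1$ and $\xi=1/2$. It yields $c\ell^{-1}n^{-2/3}$, which is again at least $2\ell^{-43}K^{3/2}n^{-2/3}$.

If $\rho>1$, the supercritical family has $A\asymp n$ and $c\le\xi\le1$. It yields $c\ell^{-1}n^{4/3}$.

Passing to expectations loses a factor of two. ∎

## 5. Consequences

Here $\Gamma=\infty$, and $\tilde\Theta$ hides powers of $\log n$.

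**Kernels with a finite mean.** These include the exponential and Gaussian kernels. For $h\ge1$ we have $\int_0^hQ\asymp(1-\rho)h+1$. So (2) gives $L\asymp\min\{(1-\rho)^{-1},\sqrt n\}$, and Theorem 7 gives Table 1.

*Table 1. Minimax risk for kernels with a finite mean.*

| Branching bound | $\mathcal R_n$ |
|---|---|
| fixed $\rho\in[1/2,1)$ | $\tilde\Theta(n^{-2/3})$ |
| $\rho=1-n^{-\gamma}$, $0<\gamma\le1/2$ | $\tilde\Theta(n^{3\gamma/2-2/3})$ |
| $1-n^{-1/2}\le\rho\le1$ | $\tilde\Theta(n^{1/12})$ |
| fixed $\rho>1$ | $\tilde\Theta(n^{4/3})$ |

The rate $n^{-1/3}$ is attainable, up to logarithms, exactly when $\gamma\le2/9$. The risk tends to zero for $\gamma<4/9$ and to infinity for $\gamma>4/9$.

**Heavy-tailed kernels.** If $\kappa(t)\asymp t^{-1-\beta}$ at infinity with $0<\beta<1$, then $L\asymp\min\{(1-\rho)^{-1},n^{\beta/(1+\beta)}\}$. At $\rho=1$,
$$\mathcal R_n=\tilde\Theta\Big(n^{\frac{5\beta-4}{6(1+\beta)}}\Big).$$
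Long memory helps, because it slows the growth of the intensity. The critical risk tends to zero for $\beta<4/5$ and to infinity for $\beta>4/5$. For $\beta=1$, which includes the log-logistic kernel $(1+t)^{-2}$, we get $L\asymp\sqrt{n/\log n}$ and risk $\tilde\Theta(n^{1/12})$.

**Linear links are easier.** For $g(x)=1+\rho x$ with $\rho\le1$, the deficit vanishes. Lemmas 3 and 4 with one block show that Algorithm 1 has risk $O(\ell^4L^2/n)$. So for $4/9<\gamma<1/2$, and at criticality for $4/5<\beta<1$, it learns the linear link, while no method learns all saturating links.

**The guarantee of Wang et al.** Read with constants independent of the link, their Theorem 6 cannot hold as stated for any $W>1$, or for $W=1$ with the exponential kernel. Allowing the best of many iterates does not help, by the last assertion of Theorem 7. Their auxiliary Lemma 3 assumes bounded features and intensities, but these conditions are absent from the theorem. For $W\in[1/2,1]$, Theorem 7(a) shows what an intensity bound $\Gamma$ buys: the risk becomes $\tilde\Theta(\min\{L,\Gamma\}^{3/2}n^{-2/3})$.

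## 6. Conclusion

For a univariate Isotonic-Hawkes process with a bounded baseline and a known decreasing Lipschitz kernel, the minimax error is $L^{3/2}n^{-2/3}$ up to logarithms, uniformly over $\rho\in[1/2,1]$. The exponent $3/2$ comes from the thin layer in which a saturating link bends. We leave open the exact logarithmic factors, the transition as $\rho$ decreases to one, capped supercritical links, and multivariate processes.

## Appendix A. Proof of Lemma 1

(i) For $|\zeta|\le1/(2\bar H)$, the processes
$$\exp\Big(\zeta\int_0^tH\,dN-\int_0^t(e^{\zeta H}-1)\lambda\,dv\Big),\qquad\exp\Big(\int_0^t\log(1+\zeta H)\,dN-\zeta\int_0^tH\lambda\,dv\Big)$$
are nonnegative local martingales. For $|x|\le1/2$ we have $e^x\le1+x+x^2$ and $\log(1+x)\ge x-x^2$. The maximal inequality therefore gives
$$\zeta\int_0^tH\,dM\le\zeta^2V_t+21\ell\quad\text{for all }t\le t_n,$$
except with probability $2n^{-21}$. Take a union bound over $\zeta=\pm2^{-j}/\bar H$ with $1\le j\le\log_2n$. Since $V_t\le\bar H^2n$, one of these values of $|\zeta|$ lies between $\zeta_*/2$ and $\zeta_*=\min\{\sqrt{21\ell/V_t},1/(2\bar H)\}$. This value gives the claim.

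(ii) For fixed $u\in(0,2n]$, apply (i) to $H_v=\varphi(s+u-v)\mathbf 1\{s<v<s+u\}$. By Fubini's theorem, the exceptional set has expected measure at most $2n^{-19}$. It is predictable and $\lambda\le1+\rho n$, so the expected number of events in it is at most $Cn^{-18}$. Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Lemma 3

**Renewal estimates.** Let $\mathcal U=\sum_{k\ge0}(\rho\kappa)^{*k}$, a measure with a unit atom at zero, and let $R=\mathcal U*\kappa$. Then $\mathcal U*Q=1$ on $[0,\infty)$. Integrating this identity over $[0,2h]$ gives $\mathcal U[0,h]\le2U(h)$, as in Erickson (1973). Since $Q\ge1/2$ on $[0,1/2]$, the identity also shows that every interval of length $1/2$ has $\mathcal U$-mass at most 2. Thus
$$R\le2\sum_{j\ge0}\kappa(j/2)\le6,\qquad\int_0^hR\le2U(h),\qquad\int_0^hR^2\le12U(h).\tag{3}$$

We work on the event where Lemma 1(ii) holds for $\varphi\in\{R,\kappa\}$ and all $i$, and Lemma 1(i) holds for $H=\Delta(X)$ and all $H=\mathbf 1_{(t_i,t_n]}$. This event has high probability.

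**An auxiliary queue.** Fix $\Lambda\ge1$. Let each of the $n$ events bring one unit of work to a server of speed $\Lambda$. A busy period $[s,s+h]$ starts at an event and contains $\Lambda h$ events. The busy periods have total length $n/\Lambda$.

If $t$ lies in no interval $(s,s+h]$, all earlier work is finished by time $t$. The $j$-th most recent event before $t$ then has age at least $j/\Lambda$. Hence, for $u\ge0$,
$$\sum_{t_i<t}\kappa(t+u-t_i)\le\sum_{j\ge1}\kappa(u+j/\Lambda)\le\Lambda\bar\kappa(u)\le\Lambda Q(u).$$
In particular $X_t\le\Lambda$ at such times, which include the start of each busy period.

Fix a busy period and put $s'=\min\{s+h,t_n\}$. For $t\in(s,s']$,
$$X_t\le\Lambda Q(t-s)+\kappa(t-s)+\int_{(s,t)}\kappa(t-v)\,dN_v.\tag{4}$$
Substitute $dN\le(1+\rho X)\,dv+dM$ and iterate. This gives
$$X_t\le\Lambda+R(t-s)+\int_0^{t-s}R+\int_{(s,t)}R(t-v)\,dM_v.$$
Let $X^*=\sup_{[s,s']}X$. It exceeds the largest level in $[s,s']$ by at most one. Since $h\le n$, Lemma 1(ii) applies at those events, and (3) gives
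$$X^*\le\Lambda+C\ell U(h)+C\sqrt{\ell U(h)(1+X^*)}.$$
So for some constant $C_1\ge1$,
$$X^*\le2\Lambda+C_1\ell U(h).\tag{5}$$

**The largest level and deficit.** Take $\Lambda=L$. Then $U(h)\le U(n/L)=L$ for every busy period. By (5), $X\le C\ell L$ on $[0,t_n]$, and hence $\lambda\le C\ell K$ there.

Let $z_j$ be the largest level, and let $s$ be the first event in $[t_j-n,t_j]$. Events before $s$ contribute at most $n\kappa(n)\le1$ to $z_j$, and the event at $s$ contributes at most 1. Also $\lambda\le g(z_j+1)\le g(z_j)+1$ on $[0,t_n]$. Lemma 1(ii) with $\varphi=\kappa$ gives
$$z_j\le3+g(z_j)+C\ell\sqrt K.$$
Thus $z_j\le C\ell K$ and $\Delta(z_j)\le1+z_j-g(z_j)\le C\ell\sqrt K$. Since $\Delta$ is nondecreasing, the first two claims follow.

**The total deficit.** Let $\Lambda\ge2C_1\ell$, and consider a busy period with $X^*>3\Lambda$. By (5), $U(h)>\Lambda/(C_1\ell)\ge2$. The definition of $U$ and (1) then give
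$$\Lambda\int_0^hQ\le C_1\ell h,\qquad h>1,\qquad\Lambda\le2C_1\ell h.$$
Integrating (4) yields $\int_s^{s'}X\,dt\le C_1\ell h+1+N(s,s']$. Since $\Delta(X)\le1+X-\lambda$ and $N(s,s']\le\Lambda h$,
$$\int_s^{s'}\Delta(X_t)\,dt\le C\ell h+M_{s'}-M_s\le C\ell h+84\big(\sqrt{\ell\Lambda h}+\ell\big)\le C\ell h.$$
Summing over these busy periods gives
$$\int\Delta(X_t)\mathbf 1\{X_t>3\Lambda\}\,dt\le C\ell n/\Lambda.$$

On $\{3\Lambda<X\le6\Lambda\}$ we have $\lambda\le7\Lambda$, so this range contributes at most $C\ell n$ to $\int\Delta(X)\lambda\,dt$. Sum over the $O(\ell)$ values $\Lambda=2^kC_1\ell\le n$ with $k\ge1$. The remaining range $X\le6C_1\ell$ contributes at most $C\ell\int\lambda\,dt\le C\ell n$. Hence $\int\Delta(X)\lambda\,dt\le C\ell^2n$. Lemma 1(i) with $\bar H=n$ gives the third claim. ∎

## Appendix C. Proof of Lemma 4

Apply Lemma 1(i) to $\mathbf 1\{X\in I\}$ for all grid intervals $I$. On the resulting event, the choice $y_j=g(j/n)$, $r=\rho$ is feasible. The solution therefore has $r\le\rho$. So $g$ and $\hat g$ take values in $[0,\sigma]$ below $1+\max_iz_i$. Moreover, $\hat\Delta(x)=1+\rho x-\hat g(x)$ satisfies $\hat\Delta(y)\ge\hat\Delta(x)-\rho/n$ whenever $y$ is in the cell of $x$ or a later cell.

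We now use the block argument familiar from isotonic regression (Zhang, 2002). Let $x$ be the $q$-th largest point of block $j$. Let $I$ be the smallest grid interval containing both $x$ and the largest point of that block, so that $\nu(I)\ge q$.

If $q\ge C\ell$, then $\sigma\mu(I)\ge\int_Ig\,d\mu\ge\nu(I)/3$. The $\mu$-averages of $\hat\Delta$ and $\Delta$ over $I$ thus differ by at most $C\sigma\sqrt{\ell/q}+\rho/n$. The first average is at least $\hat\Delta(x)-\rho/n$. The second is at most $\Delta(x)+\omega_j+\rho/n$. Hence
$$\hat\Delta(x)-\Delta(x)\le\omega_j+C\sigma\sqrt{\ell/q}.$$
This also holds for $q<C\ell$, because $|\hat g-g|\le\sigma$.

The same argument bounds $\Delta(x)-\hat\Delta(x)$ in terms of the rank of $x$ from the bottom of its block. Square these bounds, sum them, and use $\sum_{q\le n}1/q\le2\ell$. ∎

## Appendix D. Proof of Lemma 5

Take $J=\lceil(4P^2\ell m\xi^2)^{1/3}\rceil$. The hypotheses give
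$$J\ge n^{1/15},\qquad8P^2J\le\sqrt m,\qquad\xi/J\le m^{-1/3}.$$
Let $S_j=\sum_i\phi_j(z_i)^2$. Call a bin *light* if it contains at most $4P^2m/J$ levels. Since $\phi_j\le\xi A/(2J)$, a light bin has
$$S_j\le\bar S:=P^2m\xi^2A^2/J^3\le A^2/(4\ell).$$

**Light bins carry much of the loss.** Suppose the sample is spread. At most $J/(4P^2)$ bins are not light, and together they contain at most $m/(4P)$ marked levels. The $2J$ intervals of length $b/(8P^2J)$ at the ends of the bins also contain at most $m/(4P)$ marked levels. At least $m/(2P)$ marked levels remain, each in a light bin with $\phi_j\ge\xi A/(8P^2J)$. Therefore
$$S:=\sum_{j\text{ light}}S_j\ge\frac{m\xi^2A^2}{128P^5J^2}=\frac{J\bar S}{128P^7}.\tag{6}$$

**Their signs remain uncertain.** Give $\theta$ the uniform prior. The likelihood $\prod_ig_\theta(z_i)\exp(-\int g_\theta\,d\mu)$ factorizes over bins, so the signs are independent under the posterior. Under $g_\theta$, the posterior log-odds of $-\theta_j$ against $\theta_j$ equal
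$$\int H\,dM+\int\big(\log(1+H)-H\big)\,dN,\qquad H=-\frac{2\theta_j\phi_j(X)}{g_\theta(X)}.$$
Since $g_\theta\ge A$ on the window, $|H|\le m^{-1/3}$. For a light bin, $\int H^2dN\le4S_j/A^2\le1/\ell$. By Lemma 1(i), with probability $1-o(1)$ the log-odds of every light bin are at most 86 in absolute value.

**Every estimate fails.** Condition on data that are spread and have these bounded log-odds, and fix one returned estimate. Its sums of squared errors in bin $j$ under the two signs add up to at least $2S_j$. One sign therefore costs at least $S_j$, and in a light bin this sign has posterior probability at least $c$.

So $n\varepsilon$ stochastically dominates $\sum_{j\text{ light}}S_j\zeta_j$, where the $\zeta_j$ are independent Bernoulli($c$) variables. Hoeffding's inequality and (6) give
$$\mathbb P(n\varepsilon\le cS/2\mid\text{data})\le\exp\big(-c^2S/(2\bar S)\big)\le\exp\big(-c^2J/(256P^7)\big)=o(1/n).$$
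Take a union bound over the estimates. With probability at least $2/3-o(1)$ under the prior, and hence under some $\theta$, all of them have $n\varepsilon>cS/2$. Substituting the value of $J$ in (6) proves the claim. ∎

## Appendix E. Proof of Lemma 6

### E.1. The saturating family

Fix $g=g_\theta$ and put $\bar g=a+1+b/4$. Recall that $a\ge\ell^8$, $b=\ell\sqrt a=o(a)$ and $(1-\rho)a\le1$. Therefore
$$1\le g\le\bar g\le2a,\qquad g\ge a\text{ on }[a,\infty),\qquad\tfrac14(x-a)_+\le\Delta(x)\le(x-a)_+.$$
Let $D_t=\sum_{t_i<t}|\kappa'(t-t_i)|$ be the speed at which $X$ decreases between events. Let $\tau=\mu((a,\infty))$ be the time spent above the bend.

We work on the event, of probability $1-o(1)$, where the following hold:

- Lemma 3;
- Lemma 1(ii) for $s=0$ and $\varphi\in\{\kappa,|\kappa'|,1-Q\}$;
- Lemma 1(i) for $H=1$, for $\mathbf 1\{X\in I\}$ with $I$ a grid interval, and for $\mathbf 1\{X>y\}$ with $y\in\{a,a+\frac12,a+1,\dots\}\cap[0,n]$.

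Then $n/(4a)\le t_n\le2n$. Call a time *regular* if it is exceptional for none of the three functions $\varphi$. All event times are regular. The other times have measure at most $3n^{-9}$ and contribute $o(1)$ to each integral below.

**Step 1: level and speed.** At regular times, the martingale parts of $X_t$ and $D_t$ are at most $C\sqrt{a\ell}\le b/4$ in absolute value. Since $\kappa$ and $|\kappa'|$ integrate to one,
$$X_t\le a+b,\qquad D_t\le a+b.\tag{7}$$

Set $\lambda_v=0$ for $v<0$. If $t$ is regular and $X_t\ge a$, then
$$\int_0^\infty\kappa(u)(\bar g-\lambda_{t-u})\,du\le\bar g-a+b/4\le b,$$
and the integrand is nonnegative. We have $|\kappa'|\le4B\kappa$ where $\kappa\ge1/4$, and $|\kappa'|$ has integral $1/4$ over the remaining set. Hence $\int_0^\infty|\kappa'(u)|(\bar g-\lambda_{t-u})\,du\le4Bb+\bar g/4$. At these times,
$$D_t\ge\tfrac34\bar g-4Bb-b/4\ge a/2.\tag{8}$$

**Step 2: the process spends time above the bend.** We have $\rho\int X_t\,dt=\int(1-Q(t_n-v))\,dN_v$. It follows that
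$$\begin{aligned}\int\Delta(X_t)\,dt&=t_n-\int Q(t_n-v)\lambda_v\,dv+\int\big(1-Q(t_n-v)\big)\,dM_v\\&\ge t_n\Big(1-\frac{2a}{U(t_n)}\Big)-C\sqrt{n\ell}.\end{aligned}$$
Since $t_n\ge n/(4a)\ge n/L$, we have $U(t_n)\ge L\ge\ell a$. Also $n/a\ge\ell\sqrt{n/2}$. The integral is thus at least $n/(5a)$.

By (7), $\Delta(X_t)\le b\,\mathbf 1\{X_t>a\}$ at regular times. Together with Lemma 1(i), this gives
$$\tau\ge\frac n{6ab}\ge1,\qquad\frac{a\tau}3\le\nu\big((a,a+b]\big)\le5a\tau.\tag{9}$$

**Step 3: no unit interval is crowded.** We use a discrete form of Tanaka's formula. Fix one of the thresholds $y$ listed above, and follow $(X-y)_+$ until just after $t_n$. It starts at zero and ends at most at $b+1$. It gains 1 at each event with $z_i>y$, and at least $1/2$ at each event with $z_i\in[y-\frac12,y]$. Between events it decreases at speed $D_t\mathbf 1\{X_t>y\}$. Thus
$$\tfrac12\nu\big([y-\tfrac12,y]\big)\le b+1+\int\mathbf 1\{X_t>y\}(D_t-\lambda_t)\,dt-\int\mathbf 1\{X_t>y\}\,dM_t.$$
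By (7), the first integral is at most $b\tau+o(1)$. The second is at most $C(\sqrt{\ell a\tau}+\ell)\le Cb\tau$ in absolute value. So there is a constant $C_2$ such that
$$\nu(I)\le C_2b\tau|I|\quad\text{for all intervals }I\subset[a,\infty)\text{ with }|I|\ge1.\tag{10}$$

**Step 4: marking.** Let $d=a/(6C_2b)$, which is at least 2. Mark all levels above $a+d$. By (9) and (10), their number is at least $a\tau/6\ge n/(36b)\ge m/\ell^6$.

Each marked level has deficit at least $d/4$. Lemma 3 therefore gives $a\tau d\le C\ell^2n$. Since $b^2=\ell^2a$, this reads $a\tau\le C\ell^4n/b$. By (9), the window contains at most $5a\tau\le m$ levels.

**Step 5: short intervals.** Let $I\subset[a+1,\infty)$ be a grid interval. The path starts below $I$, so its total downward travel within $I$ is at most its total upward travel there. By (10),
$$\int\mathbf 1\{X_t\in I\}D_t\,dt\le\int_I\nu([x-1,x])\,dx\le C_2b\tau|I|.$$
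By (8), the compensator of $\nu(I)$ is at most $2a\mu(I)\le4C_2b\tau|I|+1$. Since $b\tau\le\ell^2m/b$, Lemma 1(i) gives
$$\nu(I)\le C\big(\ell^2m|I|/b+\ell\big).$$

Now take any interval $I'$ of length at least $b/\sqrt m$, which exceeds $1/n$. Its marked levels lie in a grid interval within $[a+1,\infty)$ of length at most $3|I'|$. Their number is therefore at most $\ell^6m|I'|/b$, as required.

### E.2. The flat family

Choose $u_0,c_0>0$ so that $F=\{u\in(0,u_0]:|\kappa'(u)|\ge c_0\}$ has positive measure. Put $p=|F|e^{-2u_0}$ and $b=20/p$.

Since $1\le g_\theta\le2$, each gap $t_i-t_{i-1}$ has conditional density between $e^{-2u_0}$ and 2 on $(0,u_0]$. By comparison with a binomial variable, with probability $1-o(1)$ at least $pn/2$ of the gaps with $i\ge2$ lie in $F$. The corresponding levels are positive.

Since $\int X\,dt\le n$, the count $\nu((b,\infty))$ has compensator at most $2n/b$. By Lemma 1(i), this count is at most $pn/4$ with probability $1-o(1)$. Mark the levels $z_i\le b$, $i\ge2$, whose preceding gap lies in $F$. There are at least $pn/4$ of them.

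Given the past, $z_i$ is a nonincreasing function of the gap, with slope at most $-c_0$ almost everywhere on $F$. So the conditional probability that $z_i$ is marked and lies in an interval $I$ is at most $2|I|/c_0$. By the binomial Chernoff bound, with probability $1-o(1)$ every grid interval $I$ contains at most $C(n|I|+\ell)$ marked levels. Covering general intervals as in Step 5 shows that the sample is $(n,C)$-spread.

### E.3. The supercritical family

Choose $u_0$ with $\bar\kappa(u_0)=\eta/6$, so that $\kappa(u_0)>0$. Put $a=b=\eta\kappa(u_0)n/12$. Every $g_\theta$ satisfies $g_\theta(x)\ge(1+\eta)x$. So with high probability,
$$\sum_{i<n}\big(1-\bar\kappa(t_n-t_i)\big)=\int X\,dt\le\frac1{1+\eta}\int\lambda\,dt=\frac{n+o(n)}{1+\eta}.$$
Hence $\sum_{i<n}\bar\kappa(t_n-t_i)\ge\eta n/3$. At least $\eta n/6$ events must then lie within time $u_0$ before $t_n$, which gives $z_n\ge2a$.

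The excitation rises only by unit jumps. Each interval $(a+j-1,a+j]$ with integer $1\le j<a$ therefore contains a level. Mark one level in each. There are at least $a-1$ marked levels, and any interval $I$ contains at most $|I|+2$ of them. The sample is thus $(n,C)$-spread. ∎
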